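# Computing Nondegenerate Local Minimizers of Bounded Feasible Programs with Small Backward Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth nonconvex programs with inequality constraints and $p$ complementarity constraints. We assume Lipschitz second derivatives, a bounded set of nearly feasible points, a known feasible point and, if $p>0$, uniform independence of the equations defining each cell. We give a deterministic algorithm that changes the linear term of the objective and the right-hand side by at most $\delta$, and returns an exact strict local minimizer of the changed program. The number of evaluations and real arithmetic operations is polynomial in the dimensions, the bounds on the data and $1/\delta$. Linear independence, strict complementarity and second-order sufficiency hold at the minimizer. Their margins are inverse polynomial, except that the exponent for linear independence grows like $\log p$. For $p=0$ no constraint qualification is needed. In that case we also show that within $\delta$ of the data there is a ball of inverse polynomial radius on which the global minimizer is unique and has inverse polynomial margins.

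## 1 Introduction

The problem studied in this paper is

$$\min_x\ \varphi(x)-\langle a,x\rangle\quad\text{subject to}\quad g(x)-b\in\Omega, \tag{P$(a,b)$}$$

where $\varphi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$ and

$$\Omega\stackrel{\rm def}{=}\{y\in\mathbb R^m_+ : y_iy_j=0\ \text{ for all }\{i,j\}\in\mathcal P\}.$$

Here $\mathcal P$ consists of $p$ disjoint pairs of indices. The given problem is P$(0,0)$, and $(a,b)$ is its canonical perturbation. For $p=0$ this is the general inequality-constrained nonlinear program. For $p>0$ it includes programs constrained by a nonlinear complementarity problem, and the minimization of functions built from smooth maps and nested maxima.

Ferris and Ralph [8] minimize the residual of a normal map, a problem of this kind. They show that stationarity over exponentially many cells can be tested one coordinate at a time, and they give descent methods whose limit points are stationary. Their hybrid method converges quadratically if it reaches a solution at which certain derivatives are invertible. Most fast methods for nonlinear programming likewise assume regularity at a limit that the user does not control. We ask whether an algorithm can produce that regularity, together with true local minimality, in polynomial time.

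For fixed data it cannot. There may be no regular solution, and approximating a local minimizer of a quadratic over a polytope is NP-hard [1]. We therefore allow a backward error: the algorithm may replace $(0,0)$ by a nearby $(a,b)$. It may not alter the derivatives of $g$ or the Hessian of $\varphi$.

Our assumptions, stated precisely in Subsection 2.1, are those of the abstract. Let $N$ bound the dimensions, the constants in these assumptions and $2/\delta$. We prove two theorems.

* With $N^{O(1)}$ evaluations and real arithmetic operations, one can find $a,b$ of norm at most $\delta$ and a nondegenerate local minimizer of P$(a,b)$ (Theorem 4.2). The least singular value of the active Jacobian is at least $N^{-O(1+\log(1+p))}$. All other margins are at least $N^{-O(1)}$.
* For $p=0$, within $\delta$ of the origin there is a ball of data of radius $N^{-O(1)}$ on which the global minimizer is unique and nondegenerate with margin $N^{-O(1)}$ (Theorem 4.3). This is an existence result.

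The computed point need not be close to a local minimizer of P$(0,0)$. Our exponents are very large, and we have not tried to reduce them. We do not know whether the dependence of the margin on $p$ is necessary.

The difficulty is to obtain linear independence and positive curvature at once. Consider minimizing $x_3$ subject to $x_3\ge 3x_1^2-x_2^2$ and $x_3\ge 3x_2^2-x_1^2$. At the origin the multiplier $(1/2,1/2)$ gives positive curvature, but the constraint gradients coincide. If either constraint is released, the remaining multiplier gives an indefinite Hessian. Three ideas overcome this.

(i) A small move that nearly maximizes a regularized volume of the active Jacobian makes the curvature on its kernel almost independent of the multiplier. Markov's inequality for polynomials gives this with only polynomial losses. No gap between singular values is needed.

(ii) Dependent constraints can be released without much enlarging that kernel, provided that released constraints may later be restored. A second volume bounds the number of these exchanges.

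(iii) The two members of a complementary pair must not both be released. Such conflicts can be repaired in rounds, each of which at least halves their number.

Section 2 defines nondegeneracy and records its consequences for Newton's method. Section 3 develops (i)–(iii). Section 4 contains the algorithms and the two theorems. It ends with examples, one of which shows that polynomial margins can be impossible for systems of equations.

Spingarn and Rockafellar [19] proved that, for sufficiently smooth constraints, all local minimizers are nondegenerate for almost every $(a,b)$. Related genericity theorems for complementarity constraints and semialgebraic problems appear in [18, 6]. These results give neither margins nor an algorithm, and the quantitative Sard theorem of Yomdin [23] does not give polynomial dependence on the dimension.

Approximate second-order necessary conditions can be reached by several methods [3, 4, 14]. The closest to our aim is [14], which treats linear constraints and obtains strict complementarity by a random tilt. Penalty and augmented Lagrangian methods for complementarity constraints give first-order stationarity [11, 22]. Hardness results for fixed data are in [7, 12, 13, 21]. We know of no earlier polynomial algorithm that delivers a nondegenerate minimizer under nonlinear constraints.

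Several of our tools have precedents. Algorithm 1 is a quadratic penalty method of the kind used in [3, 11]. Creating a strong minimum by a small tilt goes back to Stegall's variational principle [20]. Idea (i) is a quantitative counterpart of the role of constant rank in second-order conditions [2]. The exchanges in (ii) combine Carathéodory's reduction with a pivot tolerance, as in [10], and a determinant potential, as in [9].

Norms are Euclidean or spectral unless marked otherwise, and $\mathrm B$ is the closed unit ball. The matrix $\nabla g_{\mathcal I}$ consists of the rows of the Jacobian indexed by $\mathcal I$, and $\mathbf 1_{\mathcal I}$ is the indicator vector of $\mathcal I$. Vectors indexed by $\mathcal I$ are extended by zeros. We put $\sigma(A)=\min_{\|v\|=1}\|A^Tv\|$, which is $+\infty$ if $A$ has no rows. The Lagrangian is $\mathcal L(x,\lambda)=\varphi(x)-\langle\lambda,g(x)\rangle$, and its derivatives are taken in $x$. We count real arithmetic operations, square roots, comparisons, and evaluations of $\varphi$, $g$ and their first two derivatives.

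## 2 Regularity and Nondegenerate Minimizers

### 2.1 Regularity

Let $L\ge1$.

**Assumption (A1).** The set $X=\{x:\operatorname{dist}(g(x),\Omega)\le1\}$ lies in $L\mathrm B$, and a point $x^0$ with $g(x^0)\in\Omega$ is given.

**Assumption (A2).** If $\psi=\varphi$, or $\psi=\langle v,g\rangle$ with $\|v\|=1$, then on $2L\mathrm B$ we have $\|\nabla\psi\|\le L$ and $\|\nabla^2\psi\|\le L$, and $\nabla^2\psi$ is $L$-Lipschitz.

**Assumption (A3).** Let $x\in X$. Let $\mathcal F$ be a set of paired indices, at most one from each pair, with $|g_i(x)|\le1$ for $i\in\mathcal F$. Then $\sigma(\nabla g_{\mathcal F}(x))\ge1/L$.

Assumption (A3) is vacuous when $p=0$. It never involves unpaired constraints, or both members of a pair.

Given $\delta\in(0,1]$, let $N$ be the least integer with $N\ge\max\{10^4,n,m,L,2/\delta\}$. We fix

$$\mu=N^{-3},\quad \rho=N^7,\quad \theta=N^{-22},\quad s=N^{-90},\quad \nu=N^{-178},\quad r=\lceil\log_2(p+1)\rceil .$$

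Numerical factors will often be absorbed into powers of $N$.

### 2.2 Nondegenerate minimizers

An index set $\mathcal J$ is *admissible* if it meets every pair. For such a set, $\mathcal F(\mathcal J)$ consists of the paired indices in $\mathcal J$ whose partners are outside $\mathcal J$, and $\mathcal C(\mathcal J)=\mathcal J\setminus\mathcal F(\mathcal J)$. When $\mathcal J$ is the active set, the constraints in $\mathcal F(\mathcal J)$ are locally equations, so their multipliers have no prescribed sign.

**Definition 2.1** *Let $y=g(x)-b\in\Omega$ and $\mathcal J=\{i:y_i=0\}$. We call $x$ an* $\eta$-nondegenerate minimizer *of* P$(a,b)$ *if there is $\lambda$ supported on $\mathcal J$, with $\|\lambda\|\le1/\eta$ and $\nabla\mathcal L(x,\lambda)=a$, such that*

1. *$y_i\ge\eta$ for $i\notin\mathcal J$, and $\lambda_i\ge\eta$ for $i\in\mathcal C(\mathcal J)$;*
2. *$\sigma(\nabla g_{\mathcal J}(x))\ge\eta$;*
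3. *$\langle h,\nabla^2\mathcal L(x,\lambda)h\rangle\ge\eta\|h\|^2$ whenever $\nabla g_{\mathcal J}(x)h=0$.*

For $p>0$, such a point is strongly stationary in the sense of [17].

**Proposition 2.2** *Assume (A1) and (A2). Let $\|b\|\le1$ and $\eta\le1/N$, and let $x,\lambda,\mathcal J$ be as in Definition 2.1.*

1. *The point $x$ is a strict local minimizer of* P$(a,b)$.
2. *Suppose $\|(a',b')-(a,b)\|\le\eta^{20}$. Then Newton's method for $\nabla\mathcal L=a'$, $g_{\mathcal J}=b'_{\mathcal J}$, started at $(x,\lambda_{\mathcal J})$, converges quadratically to a pair within $2\eta^{12}$ of its starting point. This pair gives an $\eta/2$-nondegenerate minimizer of* P$(a',b')$ *with active set $\mathcal J$.*

**Proof** Feasible points near $x$ satisfy $g_i=b_i$ on $\mathcal F(\mathcal J)$ and $g_i\ge b_i$ on $\mathcal C(\mathcal J)$. The classical second-order sufficient condition holds for the program with these constraints, which proves part 1.

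Let $A=\nabla g_{\mathcal J}(x)$ and $H=\nabla^2\mathcal L(x,\lambda)$, so that $\|H\|\le2\eta^{-2}$. Consider $Hh-A^Tv=r_1$, $Ah=r_2$ with a unit right-hand side. The components of $h$ in the row space and kernel of $A$ have norms at most $\eta^{-1}$ and $3\eta^{-4}$. Hence $\|v\|\le9\eta^{-7}$. Thus the Newton matrix has an inverse of norm at most $\beta=\eta^{-8}$. It is Lipschitz with constant $\gamma=\eta^{-3}$ nearby.

Kantorovich's theorem [15] says that if the initial residual is at most $\varepsilon$ and $\beta^2\gamma\varepsilon<1/2$, then Newton's method converges quadratically to a zero within $2\beta\varepsilon$. It applies with $\varepsilon=\eta^{20}$. Conditions 1 and 2 persist with $\eta/2$. A unit vector in the new kernel is within $2\eta^{10}$ of the old kernel, and $H$ changes by at most $2\eta^9$. So condition 3 persists too. □

The next definition describes what a penalty method supplies.

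**Definition 2.3** *A* base point *is a quadruple $(\bar x,\bar y,\bar\lambda,\mathcal I)$, with $\mathcal I$ admissible and $\bar\lambda$ supported on $\mathcal I$, such that*

1. *$\bar y\in\Omega$, $\|g(\bar x)-\bar y\|\le N^{-2}$, and $\bar y_i\le N^{-13}$ on $\mathcal I$;*
2. *$\|\bar\lambda\|\le N^5$, and $\bar\lambda_i\ge-N^{-6}$ on $\mathcal C(\mathcal I)$;*
3. *$\|\nabla\mathcal L(\bar x,\bar\lambda)\|\le3N^{-2}$;*
4. *$\nabla^2\mathcal L(\bar x,\bar\lambda)+\rho\nabla g_{\mathcal I}(\bar x)^T\nabla g_{\mathcal I}(\bar x)\succeq\mu I$.*

The gradients indexed by $\mathcal I$ may be dependent in any way permitted by (A3).

## 3 Volume Maximization and the Release of Constraints

Throughout this section (A1)–(A3) hold, a base point is fixed, and $k=|\mathcal I|$. If $k=0$, both procedures below do nothing.

The first procedure moves $\bar x$ slightly. Put

$$V(x)\stackrel{\rm def}{=}\det\big(\nabla g_{\mathcal I}(x)\nabla g_{\mathcal I}(x)^T+\nu^2I\big)^{1/2}.$$

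**Procedure V.** Start from $x=\bar x$. While $V(x+te^l)>2V(x)$ for some coordinate vector $e^l$ and some $t=js/k^2$, with $j$ an integer and $|j|\le k^2$, replace $x$ by $x+te^l$. Call the final point $x^*$, and let $A=\nabla g_{\mathcal I}(x^*)$.

**Lemma 3.1** *Procedure V makes at most $N^2$ moves, and $\|x^*-\bar x\|\le N^{-88}$. For all $q\in\mathbb R^{\mathcal I}$ and $h\in\mathbb R^n$,*

$$\Big|\sum_{i\in\mathcal I}q_i\langle h,\nabla^2g_i(x^*)h\rangle\Big|\le\frac{N^3}{s}\,\|h\|\,\big(\|A^Tq\|+\nu\|q\|\big)\Big(\|h\|+\frac{\|Ah\|}{\nu}\Big). \tag{1}$$

**Proof** On $2L\mathrm B$ we have $\nu^k\le V\le(2N)^k$. Each move doubles $V$ and has length at most $s$. So there are at most $k\log_2(2N/\nu)\le N^2$ moves, and the iterates stay in that ball.

Fix $l$. Let $E$ be the derivative of $\nabla g_{\mathcal I}$ at $x^*$ along $e^l$, and set

$$B(t)=[\,A+tE,\ \ \nu I\,].$$

For $|t|\le s$, this matrix is within $Ns^2/2=\nu/(2N)$ of $[\nabla g_{\mathcal I}(x^*+te^l),\ \nu I]$. All $k$ singular values of the latter are at least $\nu$. Since $(1+1/(2N))^k<2$, the stopping test gives

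$$\det(B(t)B(t)^T)^{1/2}\le4V(x^*) \tag{2}$$

at every grid point $t$.

Let $W=(B(0)B(0)^T)^{-1/2}$, so that $U=WB(0)$ has orthonormal rows. Take unit vectors $u\in\mathbb R^k$ and $z\in\ker B(0)$. The matrix

$$R=U^T(I-uu^T)+zu^T$$

has orthonormal columns. The function $\pi(t)=\det(WB(t)R)$ is a polynomial of degree at most $k$. By (2) and $RR^T\preceq I$, we have $|\pi|\le4$ on the grid.

Markov's inequality [5] states that $\max|\pi'|\le(k^2/s)\max|\pi|$, both maxima being over $[-s,s]$. Every point of this interval is within $s/(2k^2)$ of the grid. Hence $\max|\pi|\le4+\frac12\max|\pi|$, and so $|\pi'(0)|\le8k^2/s$.

Now $WB(0)R=I-uu^T$, whose adjugate is $uu^T$. As $Ru=z$, it follows that

$$\pi'(0)=u^TW[E,0]z .$$

Choose $u$ parallel to $W^{-1}q$ and $z$ parallel to $(h,-Ah/\nu)$. Since $\|W^{-1}q\|^2=\|A^Tq\|^2+\nu^2\|q\|^2$, we obtain

$$|q^TEh|\le\frac{8k^2}{s}\big(\|A^Tq\|+\nu\|q\|\big)\Big(\|h\|+\frac{\|Ah\|}{\nu}\Big).$$

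Multiply by $|h_l|$ and sum over $l$. The bound $8k^2\sqrt n\le N^3$ gives (1). □

Suppose $A^Tq$ and $Ah$ are both of order $\nu$. Then the right side of (1) is of order $\nu/s$, which is small. We can therefore change the multiplier by a large amount along near dependencies of $A$ and keep the curvature. The second procedure makes such changes. It works in rounds $j=0,1,\dots$, with thresholds $\nu_j=N^{-24j}\nu$. In round $j$ we write

$$Q_{\mathcal J}=A_{\mathcal J}^TA_{\mathcal J}+\nu_j^2I .$$

**Procedure R.** Let $\mathcal I_0=\mathcal I$ and $\lambda=\bar\lambda+2N^{-6}\mathbf 1_{\mathcal C(\mathcal I)}$.

*Round $j$.* Put $\mathcal C_j=\mathcal C(\mathcal I_j)$ and $\mathcal J=\mathcal I_j$. Perform the following steps until neither applies.

*Release.* If $\sigma(A_{\mathcal J})<\nu_j$, choose a unit vector $v$ supported on $\mathcal J$ with $\|A^Tv\|<\nu_j$. Form $\tilde v$ by setting the entries with $|v_i|<\theta$ to zero. Choose the sign of $v$ so that $\sum_{i\in\mathcal C_j}\tilde v_i\le0$. Let

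$$\alpha=\min\{\lambda_i/(-\tilde v_i): i\in\mathcal C_j,\ \tilde v_i<0\}.$$

Replace $\lambda$ by $\lambda+\alpha\tilde v$, and delete one minimizing index from $\mathcal J$.

*Restore.* Otherwise, if some $i\in\mathcal I_j\setminus\mathcal J$ has $A_iQ_{\mathcal J}^{-1}A_i^T>8/\theta^2$, add $i$ to $\mathcal J$.

Call the resulting set $\mathcal J_j$. If it is admissible, STOP and return $\mathcal J=\mathcal J_j$ and $\lambda^*=\lambda+N^{-8}\mathbf 1_{\mathcal C(\mathcal J)}$. Otherwise form $\mathcal I_{j+1}$ by adding to $\mathcal J_j$ one member of each pair that it misses, and begin round $j+1$.

**Remark.** A symmetric factorization of $A_{\mathcal J}A_{\mathcal J}^T-\nu_j^2I$ either shows that no release is due or supplies $v$.

**Lemma 3.2** *Procedure R is well defined and stops in a round $j\le r$, after at most $N^3$ steps. It returns an admissible set $\mathcal J\subseteq\mathcal I$ and a vector $\lambda^*$ supported on $\mathcal J$ with the following properties.*

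1. *$\sigma(A_{\mathcal J})\ge N^{-24r}\nu$, and $\lambda^*_i\ge N^{-8}$ on $\mathcal C(\mathcal J)$.*
2. *$\lambda^*=\bar\lambda+2N^{-6}\mathbf 1_{\mathcal C(\mathcal I)}+e+q$, where $e$ and $q$ are supported on $\mathcal I$ and*
$$\|e\|\le N^{-7}/2,\qquad\|q\|\le N^{13},\qquad\|A^Tq\|\le N^{13}\nu .$$
3. *If $A_{\mathcal J}h=0$, then $\|Ah\|\le2N^{23}\nu\|h\|$. If $p=0$, then $\|Ah\|\le N^{23}(\|A_{\mathcal J}h\|+\nu\|h\|)$ for every $h$.*

**Proof** During round $j$ we maintain

$$\mathcal F(\mathcal I_j)\subseteq\mathcal J,\qquad \operatorname{supp}\lambda\subseteq\mathcal J,\qquad \lambda\ge0\text{ on }\mathcal C_j,\qquad\sum_{i\in\mathcal C_j}\lambda_i\le N^6 .$$

These relations hold initially, and both kinds of step preserve them. A pair missed by $\mathcal J_j$ has both members in $\mathcal I_j$, since a lone member would belong to $\mathcal F(\mathcal I_j)$. Hence $\mathcal I_{j+1}\subseteq\mathcal I_j$ is admissible and $\mathcal C_{j+1}\subseteq\mathcal C_j$. So the relations pass to the next round.

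We first bound $\alpha$. Split $v=v_{\mathcal F}+v_{\mathcal C}$ according to $\mathcal F(\mathcal I_j)$ and $\mathcal C_j$. We have $x^*\in X$ and $|g_i(x^*)|\le1$ on $\mathcal I$, so (A3) gives

$$\|v_{\mathcal F}\|\le N\|A^Tv_{\mathcal F}\|\le N(\nu+N\|v_{\mathcal C}\|).$$

Thus $\|v_{\mathcal C}\|\ge1/(2N^2)$, and some entry of $\tilde v$ on $\mathcal C_j$ has modulus at least $N^{-3}$. Because these entries have a nonpositive sum, one of them is at most $-N^{-4}$. Therefore $\alpha$ is defined and $0\le\alpha\le N^{10}$.

Next we show that each step at least doubles

$$\Pi(\mathcal J)=(\theta^2/4)^{|\mathcal J|}\det Q_{\mathcal J}.$$

Recall that $\det Q_{\mathcal J\cup\{i\}}=(1+A_iQ_{\mathcal J}^{-1}A_i^T)\det Q_{\mathcal J}$ for $i\notin\mathcal J$. This settles a restoring step. Suppose $i$ is released, leaving $\mathcal J'$. Then

$$v_iA_ih=\langle A^Tv,h\rangle-\langle v_{\mathcal J'},A_{\mathcal J'}h\rangle,$$

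and the Cauchy–Schwarz inequality gives $v_i^2(A_ih)^2\le(2-v_i^2)\langle h,Q_{\mathcal J'}h\rangle$. Since $|v_i|\ge\theta$, we get $1+A_iQ_{\mathcal J'}^{-1}A_i^T\le2/\theta^2$, so $\Pi$ doubles in this case too. As

$$(\theta^2/4)^m\nu_j^{2n}\le\Pi\le(2N^2)^n,$$

round $j$ has at most $N(404+48j)\log_2N$ steps.

When the round ends, $\sigma(A_{\mathcal J_j})\ge\nu_j$. Moreover $(A_ih)^2\le8\theta^{-2}\langle h,Q_{\mathcal J_j}h\rangle$ for each $i\in\mathcal I_j\setminus\mathcal J_j$. Summing gives

$$\|A_{\mathcal I_j}h\|^2\le N^{46}\big(\|A_{\mathcal J_j}h\|^2+\nu_j^2\|h\|^2\big)\quad\text{for all }h. \tag{3}$$

We claim that $|\mathcal J_{j+1}|\ge|\mathcal J_j|$. Otherwise there is a unit vector $h$ in the row space of $A_{\mathcal J_j}$ with $A_{\mathcal J_{j+1}}h=0$. Then $\mathcal J_j\subseteq\mathcal I_{j+1}$ and (3) give the contradiction

$$\nu_j^2\le\|A_{\mathcal I_{j+1}}h\|^2\le N^{46}\nu_{j+1}^2=N^{-2}\nu_j^2 .$$

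Let $c_j$ be the number of pairs missed by $\mathcal J_j$. Since $|\mathcal I_{j+1}|=|\mathcal J_j|+c_j$, the claim yields

$$2c_{j+1}\le|\mathcal I_{j+1}\setminus\mathcal J_{j+1}|\le c_j .$$

As $c_0\le p<2^r$, the procedure stops by round $r$. The total number of steps is at most $N(r+1)(404+48r)\log_2N\le N^3$. Part 1 follows, since $\mathcal C(\mathcal J)\subseteq\mathcal C_j$ in the last round.

For part 2, let $q=\sum\alpha v$ and $e=\sum\alpha(\tilde v-v)+N^{-8}\mathbf 1_{\mathcal C(\mathcal J)}$, with the sums taken over all releases. The bounds follow from $\sum\alpha\le N^{13}$ and $\|\tilde v-v\|\le\sqrt m\,\theta$.

Finally, suppose $A_{\mathcal J}h=0$. Applying (3) repeatedly, with $\mathcal J_j\subseteq\mathcal I_{j+1}$, gives

$$\|Ah\|^2\le\sum_{j\ge0}N^{46(j+1)}\nu_j^2\|h\|^2\le2N^{46}\nu^2\|h\|^2 .$$

If $p=0$ there is only one round, and (3) gives the last assertion. □

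## 4 Algorithms for Nondegenerate Minimizers

### 4.1 A penalty descent algorithm

We obtain a base point by descent on

$$\Psi(x)\stackrel{\rm def}{=}\varphi(x)-\mu\|x\|^2+\frac\rho2\operatorname{dist}(g(x),\Omega)^2 .$$

The concave term converts approximately nonnegative curvature of $\Psi$ into positive curvature of the augmented Lagrangian. Its gradient will be absorbed into $a$.

A nearest point $y\in\Omega$ to $g(x)$ is found one pair at a time. For an unpaired index, $y_i=(g_i(x))_+$. For a pair with $g_i(x)\ge g_j(x)$, take $y_i=(g_i(x))_+$ and $y_j=0$. As in [8], the cells need not be enumerated.

**Algorithm 1.** Start from $x=x^0$. Given $x$, compute $y$ as above and let

$$\lambda=\rho(y-g(x)),\qquad\mathcal I=\{i:y_i\le N^{-13}\},$$

$$M(x')=\varphi(x')-\mu\|x'\|^2+\frac\rho2\|g_{\mathcal I}(x')-y_{\mathcal I}\|^2 .$$

If $\|\nabla M(x)\|\le\mu$ and $\nabla^2M(x)\succeq-\mu I$, STOP and return $(x,y,\lambda,\mathcal I)$.

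Otherwise choose a unit vector $w$ such that either $\langle\nabla M(x),w\rangle<-\mu$, or $\langle\nabla M(x),w\rangle\le0$ and $\langle w,\nabla^2M(x)w\rangle<-\mu$. Replace $x$ by $x+N^{-14}w$ and repeat.

**Lemma 4.1** *Under (A1) and (A2), Algorithm 1 stops after at most $N^{35}$ iterations. It returns a base point with $\varphi(\bar x)\le\varphi(x^0)+1/N$.*

**Proof** If $x\in X$ and $\Psi(x)\le\Psi(x^0)$, then

$$\frac\rho2\operatorname{dist}(g(x),\Omega)^2\le2N^2+1,\quad\text{so}\quad\operatorname{dist}(g(x),\Omega)\le N^{-2}. \tag{4}$$

Let $\|x'-x\|\le N^{-14}$. Then $\|g(x')-g(x)\|\le N^{-13}$, so $x'\in X$. Outside $\mathcal I$ we have $g_i(x)=y_i>N^{-13}$, and hence $g_i(x')>0$. The vector that equals $y$ on $\mathcal I$ and $g(x')$ elsewhere therefore lies in $\Omega$. This shows that $\Psi(x')\le M(x')$, with equality at $x'=x$.

On this ball, both $\|\nabla^2M\|$ and the Lipschitz constant of $\nabla^2M$ are at most $N^{10}$. By Taylor's theorem, the two kinds of step decrease $\Psi$ by at least

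$$N^{-17}-\tfrac12N^{-18}\qquad\text{and}\qquad\tfrac12N^{-31}-\tfrac16N^{-32},$$

respectively. Both exceed $N^{-32}$. Thus (4) holds at every iterate. The total decrease is at most $2N^2+1$, which bounds the number of iterations. Also $\varphi(x)\le\varphi(x^0)+\mu\|x\|^2\le\varphi(x^0)+1/N$.

The set $\mathcal I$ is admissible, $\lambda$ is supported on it, and $\|\lambda\|\le N^5$ by (4). An entry $\lambda_j$ can be negative only if $j$ is the smaller member of a pair $\{i,j\}$. If also $i\in\mathcal I$, then $g_j(x)\le g_i(x)\le N^{-13}$, so $\lambda_j\ge-N^{-6}$. Finally,

$$\nabla M(x)=\nabla\mathcal L(x,\lambda)-2\mu x,\qquad\nabla^2M(x)=\nabla^2\mathcal L(x,\lambda)-2\mu I+\rho\nabla g_{\mathcal I}(x)^T\nabla g_{\mathcal I}(x).$$

The stopping test gives conditions 3 and 4 of Definition 2.3. □

### 4.2 The main algorithm

**Algorithm 2.**

*Part I.* Compute a base point $(\bar x,\bar y,\bar\lambda,\mathcal I)$ by Algorithm 1.

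*Part II.* Compute $x^*$ by Procedure V, and then $\mathcal J$ and $\lambda^*$ by Procedure R. Let $y^*_i=0$ for $i\in\mathcal J$ and $y^*_i=\max\{\bar y_i,\nu^2\}$ for $i\notin\mathcal J$. Return $x^*$, $\lambda^*$ and

$$a=\nabla\mathcal L(x^*,\lambda^*),\qquad b=g(x^*)-y^* .$$

**Theorem 4.2** *Assume (A1)–(A3). Algorithm 2 uses $N^{O(1)}$ evaluations and real arithmetic operations. Its output satisfies*

$$\|a\|\le\delta/2,\qquad\|b\|\le\delta/2,\qquad\varphi(x^*)\le\varphi(x^0)+\delta,$$

*and $x^*$ is an $\eta$-nondegenerate minimizer of* P$(a,b)$ *with*

$$\eta=N^{-356-24\lceil\log_2(p+1)\rceil}.$$

*All requirements of Definition 2.1 other than condition 2 hold with $\eta=N^{-356}$. In particular, $x^*$ is a strict local minimizer of* P$(a,b)$*, and Proposition 2.2 applies to it.*

**Proof** The operation count and the bound on $\varphi(x^*)$ follow from Lemmas 3.1, 3.2 and 4.1.

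Since $\mathcal J$ is admissible, $y^*\in\Omega$. So $x^*$ is feasible for P$(a,b)$ with active set $\mathcal J$. Conditions 1 and 2 of Definition 2.1, and the bound $\|\lambda^*\|\le N^{14}$, follow from Lemma 3.2 and the choice of $y^*$.

Write $\lambda^*=\bar\lambda+u+q$, where $u=2N^{-6}\mathbf 1_{\mathcal C(\mathcal I)}+e$. Then $\|u\|\le N^{-5}/2$. Using $\|x^*-\bar x\|\le N^{-88}$, we find

$$\|a\|\le3N^{-2}+N^{-81}+N^{-4}+N^{13}\nu\le1/N,$$

$$\|b\|\le N^{-2}+N^{-87}+\sqrt m\,N^{-13}\le1/N .$$

It remains to verify the curvature condition. In condition 4 of Definition 2.3, replacing $\bar x$ by $x^*$ changes the matrix by at most $N^{-78}$. Replacing $\bar\lambda$ by $\bar\lambda+u$ changes it by at most $N^{-4}$. Hence

$$\nabla^2\mathcal L(x^*,\bar\lambda+u)+\rho A^TA\succeq\tfrac34\mu I . \tag{5}$$

Suppose $\|Ah\|\le N^{65}\nu\|h\|$. Then $\rho\|Ah\|^2\le N^{-7}\|h\|^2$. By (1), adding $q$ to the multiplier changes the quadratic form at $h$ by at most

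$$\frac{N^3}{s}\cdot2N^{13}\nu\cdot2N^{65}\,\|h\|^2=4N^{-7}\|h\|^2 .$$

Therefore

$$\langle h,\nabla^2\mathcal L(x^*,\lambda^*)h\rangle\ge\tfrac12\mu\|h\|^2\quad\text{whenever }\ \|Ah\|\le N^{65}\nu\|h\|. \tag{6}$$

By part 3 of Lemma 3.2, this covers every $h\in\ker A_{\mathcal J}$. □

### 4.3 Global minimizers

Part II can also be applied at a global minimizer of $\Psi$. Without complementarity constraints, its output is then globally optimal.

**Theorem 4.3** *Let $p=0$, assume (A1) and (A2), and put $\eta=N^{-356}$. There are $a,b$ of norm at most $\delta/2$ with the following property. Whenever $\|(a',b')-(a,b)\|\le\eta^{20}$, the problem* P$(a',b')$ *has a unique global minimizer, and that minimizer is $\eta/2$-nondegenerate.*

**Proof** Let $\bar x$ minimize $\Psi$ over the compact set $X$. By (4), it is an interior point. Put

$$\bar y=g(\bar x)_+,\qquad\bar b=g(\bar x)-\bar y,\qquad\bar\lambda=-\rho\bar b\ge0,\qquad\mathcal I=\{i:\bar y_i=0\}.$$

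The model $M$ formed with this $\mathcal I$ majorizes $\Psi$ near $\bar x$ and equals it at $\bar x$. Hence $\nabla M(\bar x)=0$ and $\nabla^2M(\bar x)\succeq0$. We thus have a base point with $\nabla\mathcal L(\bar x,\bar\lambda)=2\mu\bar x$. Apply Part II of Algorithm 2 to it. The proof of Theorem 4.2 shows that $x^*$ is $\eta$-nondegenerate, and that (5) and (6) hold.

Given $(a',b')$, let $(\hat x,\hat\lambda)$ be the pair supplied by Proposition 2.2. Put $\hat A=\nabla g_{\mathcal I}(\hat x)$ and $\hat u=\hat\lambda-\bar\lambda-q$. The pair is within $2\eta^{12}$ of $(x^*,\lambda^*)$, so Lemmas 3.1 and 3.2, with (5) and (6), give the following.

(a) $\|\hat x-\bar x\|\le2N^{-88}$, $\ \|b'-\bar b\|\le2N^{-87}$, and $\|\hat A^Tq\|\le2N^{13}\nu$.

(b) $\|\hat u\|\le N^{-5}$, $\ \hat u_i\ge N^{-6}$ on $\mathcal I$, and $\hat\lambda_i\ge N^{-8}/2$ on $\mathcal J$.

(c) $0\le g_i(\hat x)-b_i'\le2\nu^2$ on $\mathcal I$, and $g_i(\hat x)=b'_i$ on $\mathcal J$.

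(d) $\nabla^2\mathcal L(\hat x,\bar\lambda+\hat u)+\rho\hat A^T\hat A\succeq\frac23\mu I$.

(e) $\langle h,\nabla^2\mathcal L(\hat x,\hat\lambda)h\rangle\ge\frac13\mu\|h\|^2$ whenever $\|\hat A_{\mathcal J}h\|\le N^{41}\nu\|h\|$.

For (e) we used the last assertion of Lemma 3.2.

Let $x$ be feasible for P$(a',b')$. Write $h=x-\hat x$, and suppose that

$$D\stackrel{\rm def}{=}\varphi(x)-\varphi(\hat x)-\langle a',h\rangle\le0 .$$

We show that $h=0$ by three successive estimates. Note that $x\in X$ and $\|h\|\le2N$. The vector $d=g_{\mathcal I}(x)-g_{\mathcal I}(\hat x)$ satisfies

$$d_i\ge-2\nu^2\ \text{ on }\mathcal I,\qquad d_i\ge0\ \text{ on }\mathcal J,\qquad\|d-\hat Ah\|\le N\|h\|^2/2 .$$

First, $\Psi(x)\ge\Psi(\bar x)$ and $\operatorname{dist}(g(x),\Omega)\le\|b'\|$. With (a), these imply

$$\varphi(x)-\varphi(\bar x)-2\mu\langle\bar x,x-\bar x\rangle\ge\mu\|x-\bar x\|^2-N^{-80},$$

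and consequently

$$\varphi(x)-\varphi(\hat x)-2\mu\langle\bar x,h\rangle\ge\mu\|h\|^2-N^{-79}.$$

Also $a'=2\mu\bar x-\hat A^T\hat u+z$ with $\|z\|\le3N^{-81}$. By (b),

$$\langle\hat u,\hat Ah\rangle\ge-2\nu^2-N^{-4}\|h\|^2 .$$

Thus $0\ge D\ge\frac12\mu\|h\|^2-N^{-78}$, which gives $\|h\|\le N^{-37}$.

For any $\lambda$ supported on $\mathcal I$ with $\|\lambda\|\le N^{14}$, Taylor's theorem now yields

$$0\ge\langle\lambda,d\rangle+\langle\nabla\mathcal L(\hat x,\lambda)-a',h\rangle+\tfrac12\langle h,\nabla^2\mathcal L(\hat x,\lambda)h\rangle-N^{-22}\|h\|^2 . \tag{7}$$

Second, take $\lambda=\bar\lambda+\hat u$ in (7). Its entries on $\mathcal I$ are at least $N^{-6}$ and sum to at most $N^6$. Hence

$$\langle\lambda,d\rangle\ge N^{-6}\|d\|_1-4N^6\nu^2 .$$

We have $\nabla\mathcal L(\hat x,\lambda)-a'=\hat A^Tq$. Since $\rho\|d\|\le N^8\|h\|\le N^{-6}$,

$$\tfrac\rho2\|\hat Ah\|^2\le\rho\|d\|^2+N^9\|h\|^4\le N^{-6}\|d\|_1+N^{-65}\|h\|^2 .$$

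Using (a) and (d), we obtain

$$0\ge\tfrac14\mu\|h\|^2-2N^{13}\nu\|h\|-4N^6\nu^2 .$$

Therefore $\|h\|\le N^{17}\nu$.

Third, take $\lambda=\hat\lambda$ in (7). The gradient term vanishes and the Hessian has norm at most $N^{15}$. By (b), $\|d_{\mathcal J}\|\le2N^{23}\|h\|^2$. So

$$\|\hat A_{\mathcal J}h\|\le3N^{23}\|h\|^2\le N^{41}\nu\|h\| .$$

Now (e) applies, and $\langle\hat\lambda,d\rangle\ge0$. Inequality (7) becomes $0\ge(\mu/6-N^{-22})\|h\|^2$. Hence $h=0$. □

### 4.4 Examples

The first two examples show where (A3) holds. In both we suppose (A1) and (A2).

*Equilibrium constraints.* Consider minimizing $\varphi(x,z)$ under smooth inequality constraints, where $z$ must solve the complementarity problem

$$z\ge0,\qquad f(x,z)\ge0,\qquad\langle z,f(x,z)\rangle=0 .$$

The pairs are $(z_i,f_i)$. Select one member from each pair. The Jacobian of this selection with respect to $z$ is invertible exactly when the corresponding principal submatrix of $\nabla_zf$ is. If all these inverses have norm at most $L$ on $X$, then (A3) holds. This is a uniform form of the cellwise invertibility in Assumption (A) of [8]. The other inequality constraints may be arbitrarily degenerate.

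*Nested maxima.* Let a function of $x\in[-1,1]^n$ have the form $\varphi(x,u)$, where

$$u_i=\max\{\alpha_i(x,u_1,\dots,u_{i-1}),\ \beta_i(x,u_1,\dots,u_{i-1})\},\qquad i=1,\dots,p,$$

with smooth $\alpha_i$ and $\beta_i$. This includes feedforward ReLU networks of any depth. The pairs are $(u_i-\alpha_i,\ u_i-\beta_i)$. Each selection has a unit triangular Jacobian with respect to $u$. Assumption (A3) holds if their inverses have norm at most $L$ on $X$, which bounds the amplification of errors along the evaluation. In some networks this constant is exponential in the depth.

Here $b$ shifts the arguments of the maxima and the faces of the box, and $a$ adds a linear function of $(x,u)$ to the output. Since $u$ depends continuously on $x$, Theorem 4.2 gives an exact strict local minimizer of the perturbed nonsmooth function. By contrast, testing local minimality at a prescribed point is co-NP-hard even for piecewise affine functions [21].

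The remaining examples concern the limits of the theorems. Both perturbations are needed: a constant objective on an interval requires $a\ne0$, and a repeated active constraint requires $b\ne0$.

*Equations without (A3).* An equation can be included by pairing its left side with the constant function $3$. Identify $\mathbb R^2$ with $\mathbb C$. Let $\psi$ be smooth, with $|\psi|\le1$ and $\psi(\xi)=(\xi/|\xi|)^2$ for $|\xi|\ge1/4$. Define $G:\mathbb C^k\to\mathbb C^k$ by

$$G_1(x)=x_1-1,\qquad G_j(x)=x_j-\psi(x_{j-1})\quad(j\ge2).$$

Assumptions (A1) and (A2) hold with $L=O(\sqrt k)$. The Jacobian is unit triangular, so it is a $P$-matrix everywhere.

For $\|b\|\le1/2$, the equation $G(x)=b$ has a unique solution, and $1/2\le|x_j|\le3/2$. Vary $b_1$ at unit speed in the direction orthogonal to $x_1$. Then $\arg x_1$ changes at a rate of at least $2/3$. For $j\ge2$, the rate for $\arg x_j$ is the rate for $\arg x_{j-1}$ multiplied by

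$$2\operatorname{Re}\big(1+b_j/\psi(x_{j-1})\big)^{-1}\ge4/3 .$$

Hence $\|\nabla G(x)^{-1}\|\ge\frac13(4/3)^{k-1}$ for every such $b$. No small change of the right-hand side makes this system well conditioned, so (A3) cannot be omitted from Theorem 4.2. If the same system is written as $2\cdot2k$ real inequalities, both theorems apply with polynomial margins.

*Dependence on $\delta$.* Given nonnegative integer edge weights $w_{ij}$ with total $W\ge1$, minimize

$$\varphi(x)=W^{-1}\sum_{i<j}w_{ij}x_ix_j\quad\text{over }[-1,1]^n .$$

Here $p=0$ and $L=O(\sqrt n)$. Take $\delta=1/(2W)$, and consider a nondegenerate minimizer $x$ of a problem with $\|a\|,\|b\|\le\delta$. The Hessian has zero diagonal, so every coordinate of $x$ is at a bound. Let $\xi$ be the sign vector of $x$. The signs of the multipliers give $\xi_i(\partial_i\varphi(x)-a_i)<0$, and hence

$$\xi_i\,\partial_i\varphi(\xi)<2\delta=1/W .$$

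The left side is an integer multiple of $1/W$, so it is nonpositive. Thus no move of a single vertex increases the cut defined by $\xi$. Finding such a cut is PLS-complete [16]. A Turing algorithm for the task of Theorem 4.2 whose time is polynomial in the input length and $\log(1/\delta)$ would therefore solve every problem in PLS in polynomial time.
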